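# The value of observational samples relative to single-node interventions in nonlinear causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much observational data can add to causal discovery when the experimenter can already set any one variable to any value. The models are acyclic and fully observed, with arbitrary mechanisms. Suppose that every variable takes at most $K$ values. For testing one given model against another, an observational sample is then worth $O(K)$ single-node interventional samples, uniformly in the number of nodes $d$. The order $K$ is attained for every $d\ge4$. In contrast, the worth is bounded by an absolute constant when $d\le3$, or when two variables may be set at once.

Under Dirichlet priors, observational data multiply the best posterior concentration exponent of single-node designs by at most $4K$. A gain of order $K$ occurs with $O(\log K)$ nodes and two candidate graphs. A gain of order at least $K/\log K$ occurs with four nodes and all graphs as candidates. For real variables, a four-node piecewise linear Gaussian example shows that the worth of an observational sample in testing is unbounded. With additive Gaussian noise whose variances do not depend on the parents, $O(dn^2)$ single-node samples can replace $n$ observational ones in such a test.

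## 1 Introduction

Causal graphs are usually learned from two kinds of data. Observational samples record the undisturbed system, while interventional samples record it after some variable has been forced to a chosen value. Interventions are regarded as the stronger kind, because they orient edges that observation leaves undecided. Planning a study requires a quantitative comparison of the two.

Lungu, Dhir, van der Wilk and Kontoyiannis (2026) made such a comparison for the bivariate linear Gaussian model with one fixed intervention. They computed the exponent at which the posterior concentrates, as a function of the observational fraction $\eta$, and found that it is often maximized at some $\eta\in(0,1)$. They suggested that this interplay is a general feature of causal discovery, and proposed extending the analysis to nonlinear mechanisms and many variables.

In this work, we determine how large the benefit of observational data can be in that generality. We compare against the best purely interventional design, which may set any node to any value. One might expect the benefit to disappear against this competitor. Indeed, setting a root node to a value drawn from its own marginal produces data with exactly the observational distribution.

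Our first contribution shows that this expectation is correct up to three nodes and fails from four nodes on. For testing between two models with at most $K$ values per variable, the largest worth of an observational sample is $\Theta(1)$ single-node samples if $d\le3$, and $\Theta(K)$ if $d\ge4$. The constants are absolute, and the lower bound holds against adaptive experimenters. In our example, a single observational sample achieves error probabilities that require at least $K/9$ single-node samples. Allowing interventions on pairs brings the worth back to a constant.

Our second contribution concerns the posterior exponent under Dirichlet priors. Observational data improve it by a factor of at most $4K$, in every dimension. This order is attained when the number of nodes and the set of candidate graphs may be chosen. With four nodes and all graphs as candidates, it is attained up to a factor $\log K$. In these examples each data type alone has an exponent that is zero or tends to zero, while an equal mixture has an exponent bounded below. Finally, we treat two classes of nonlinear Gaussian structural equations.

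## 2 Related work

Bayesian structure learning from mixed data with Dirichlet priors goes back to Cooper and Yoo (1999). Posterior exponents for linear Gaussian models were obtained by Lungu et al. (2025) for observational data with equal variances, and by Lungu et al. (2026) for bivariate mixed data. Acharya et al. (2023) and Jamshidi et al. (2025) studied the sample complexity of orienting a single pair of variables from both data types.

At the level of identifiability, observational data are known to be dispensable. For positive densities, Hauser and Bühlmann (2012, Theorem 10) considered families of targets that leave each node free in some experiment. They showed that such a family separates graphs at least as finely as observation does. Hauser and Bühlmann (2015) proved consistency of Gaussian model selection from such data alone, and Mazaheri et al. (2026) argue for treating interventions as the primary source of structural information. Our results quantify the cost of omitting observational data.

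Distances between causal models that combine observational and interventional laws were proposed by Peyrard and West (2020) and Wildberger et al. (2023). The inequality closest to ours is the Hellinger subadditivity theorem of Acharya et al. (2018). It concerns two networks on a common acyclic graph and uses interventions on whole parent sets. Our two models may have conflicting causal orders, and this is the source of the gap.

Jeunen et al. (2022) and Kekić et al. (2025) give confounded models that agree observationally and under some interventions, but differ under others. In our examples the observational law is the one that differs, and there is no confounding.

## 3 Purely interventional setting

A *model* $P$ consists of a directed acyclic graph (DAG) on $\{1,\dots,d\}$, with $d\ge2$, and a mechanism $p_i(\cdot\mid x_{\mathrm{pa}(i)})$ for each node. Its *order* is a fixed topological order of the graph. An *experiment* $e=(I,y)$ sets $X_I=y$ and records the other variables, whose law is
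$$P^e=\prod_{i\notin I}p_i(x_i\mid x_{\mathrm{pa}(i)}).$$
We also write $P$ for the observational law ($I=\emptyset$), $P_A$ for its marginals, and $P^{j,y}$ when $I=\{j\}$. Two models under comparison share their state spaces, but their graphs may differ.

Let $\mathrm{KL}$ denote relative entropy, $\mathrm{TV}$ total variation distance, and $h$ Hellinger distance, with $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. We use the standard inequalities
$$h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le \mathrm{KL},\qquad 2\,\mathrm{TV}^2\le \mathrm{KL}.$$
Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Frequentist approach

Consider testing a model $P$ against a model $Q$ with both error probabilities at most $1/3$. Define
$$\varepsilon_r=\sup\{h(P^e,Q^e):\ e=(I,y),\ 1\le|I|\le r\}.$$
Up to absolute constants, the test needs $1/h^2(P,Q)$ observational samples. It needs $1/\varepsilon_r^2$ samples from adaptively chosen interventions on at most $r$ nodes. This is classical: after $m$ experiments the Hellinger affinity is at least $(1-\varepsilon_r^2)^m$, and repeating a nearly optimal experiment nearly attains this value. We therefore call $h^2(P,Q)/\varepsilon_1^2$ the *worth* of an observational sample.

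**Theorem 3.1.** *Suppose that every variable takes at most $K$ values. For any two models, and for $\Delta=\mathrm{KL}$ or $\Delta=h^2$,*
$$\Delta(P,Q)\le\frac{d}{(d-1)^2}\sum_{j=1}^d\sum_y\Delta(P^{j,y},Q^{j,y}).\tag{1}$$
*In particular, $h^2(P,Q)\le\big(\tfrac d{d-1}\big)^2K\,\varepsilon_1^2$.*

**Remark 1:** There are at most $dK$ single-node experiments. The factor $K$ is therefore achieved by choosing among them uniformly, with no knowledge of either model.

**Theorem 3.2.** *For any two models on arbitrary state spaces:*

*(i) if $d\le3$, then $h^2(P,Q)\le36\,\varepsilon_1^2$;*

*(ii) for every $d$, $h^2(P,Q)\le25\,\varepsilon_2^2$;*

*(iii) if the two orders begin with the same node, then $h^2(P,Q)\le4\,\varepsilon_1^2$.*

### 3.2 Bayesian approach

Let the state spaces be finite, and let the true model $P$ have graph $S^*$. We place a positive prior on a set $\mathcal S\ni S^*$ of candidate DAGs. Given the graph, the rows of the conditional probability tables have independent Dirichlet priors with fixed positive parameters.

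Let $\mathcal W$ be the set of candidates that miss some directed edge of $S^*$, and assume that it is nonempty. When $S^*$ is complete, $\mathcal W=\mathcal S\setminus\{S^*\}$.

A *design* $\xi$ is a probability vector on the observational experiment and the single-node experiments. The dataset $\mathcal D_N$ consists of $N$ independent samples, taken on a deterministic schedule with limiting proportions $\xi$. The following lemma is a routine analogue of the Gaussian exponent formulas cited above.

**Lemma 3.3.** *Almost surely, $N^{-1}\log\pi(\mathcal W\mid\mathcal D_N)\to-D(\xi)$, where*
$$D(\xi)=\min_{S\in\mathcal W}\ \min_{Q\text{ on }S}\ \sum_e\xi_e\,\mathrm{KL}(P^e,Q^e).\tag{2}$$

Let $D_{\rm mix}$ be the maximum of $D(\xi)$ over all designs, and $D_{\rm int}$ the maximum over designs with no observational samples. Both optimal designs may depend on the true model.

**Theorem 3.4.** *Suppose that every variable takes at most $K$ values. For every true model and every candidate set,*
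$$D_{\rm mix}\le\Big(\frac d{d-1}\Big)^2K\,D_{\rm int}\le4K\,D_{\rm int}.$$
*If $d\le3$, then also $D_{\rm mix}\le C\,D_{\rm int}\log(2+1/D_{\rm int})$, with the right side read as zero when $D_{\rm int}=0$.*

## 4 Acceleration via Observational Data

We now show that the factor $K$ is necessary. The construction starts from two laws on $\mathbb Z_3^4$. With $g=a_1+a_3 \pmod 3$, let
$$\big(\mu(a),\nu(a)\big)=\begin{cases}(1/27,\ 1/54)&\text{if }a_2=g\ne a_4,\\ (1/54,\ 1/27)&\text{if }a_4=g\ne a_2,\\ (0,\ 0)&\text{otherwise.}\end{cases}\tag{3}$$
Each of the first two cases contains 18 points. We factorize $\mu$ in the order $1,2,3,4$ and $\nu$ in the order $3,4,1,2$. The resulting models agree under every intervention on node 1 or node 3. Attaching a tag with $k$ values to each variable makes them nearly agree under all remaining single-node interventions.

**Theorem 4.1.** *For all $d\ge4$ and $k\ge1$, there are two models on $d$ nodes, with $K=3k$ values per variable, such that*
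$$h^2(P,Q)>\frac1{18},\qquad \mathrm{TV}(P^{j,y},Q^{j,y})\le\frac1k\quad\text{for all }j,y.$$
*One observational sample gives a test with both error probabilities equal to $1/3$. Any test with this guarantee that uses only single-node interventions, even adaptively, needs at least $k/3$ samples.*

**Remark 2:** The worth in this example exceeds $k/18$. Two edgeless models that differ at one node have worth $1$. With Theorems 3.1 and 3.2, the largest worth over models with at most $K\ge2$ values per variable is thus $\Theta(1)$ for $d\le3$ and $\Theta(K)$ for $d\ge4$.

**Theorem 4.2.** *Let $k\ge5$. In each of the following settings there is a true model on a complete DAG, with $K=3k$ values per variable, whose purely observational exponent is zero and which satisfies the stated bounds.*

*(i) With $d=4$ and $\mathcal S$ the set of all DAGs,*
$$D_{\rm int}\le\frac{6+\log k}{k},\qquad D_{\rm mix}\ge\frac1{576}.$$

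*(ii) With $d=2+2\lceil18\log(30k)\rceil$ and $\mathcal S$ a suitable pair of complete DAGs,*
$$D_{\rm int}\le\frac3k,\qquad D_{\rm mix}\ge\frac1{144}.$$

*Both lower bounds are achieved by designs with observational fraction $\eta=1/2$.*

**Remark 3:** Part (ii) shows that the first bound of Theorem 3.4 is optimal up to an absolute constant. Part (i) shows that its second bound cannot extend to four nodes.

**Remark 4:** Zeros in the tables are not essential. The distances $h$ and $\mathrm{TV}$ are continuous in the tables, and so are $D_{\rm int}$ and $D_{\rm mix}$ (Appendix A). All tables can therefore be made strictly positive, with an arbitrarily small change in these quantities.

## 5 Interpretation and Gaussian Examples

### 5.1 Analysis of Convergence Rates

In the four-node example, node 2 normally copies the tag of node 1. An intervention on node 2 misses that tag with probability $1-1/k$. The later nodes detect the mismatch and imitate the rival model. The rival treats interventions on node 4 in the same way.

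Interventions on the true root cannot be detected, and they can reproduce the observational law exactly. But the rival predicts the same law for this experiment. The same data are therefore evidence against the rival only when they are known to come from the undisturbed system.

Now mix a fraction $\eta$ of observational samples with uniformly chosen single-node experiments. By (2), the exponent is concave and nonnegative in $\eta$. The proof of Theorem 4.2(i) bounds it below by $1/576$ at $\eta=1/2$, so it is at least $\min(\eta,1-\eta)/288$ throughout. At the two endpoints it is $O(k^{-1}\log k)$ and $0$. The interior optimum found by Lungu et al. (2026) can thus exceed every pure single-node design by an arbitrarily large factor.

### 5.2 Application to Gaussian Mechanisms

A similar gap occurs for scalar variables that switch between two linear Gaussian equations. Let $0<\sigma\le1/2$ and $c=\sqrt{1-\sigma^2}$. Define $V=(X_2-X_1)/\sigma$ and the events
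$$T=\{|X_2-X_1|\le\sqrt\sigma\},\qquad T'=\{|X_3-cV|\le\sqrt\sigma\}.$$
With independent standard normal $Z_1,\dots,Z_4$, let $P$ be the model
$$X_1=Z_1,\qquad X_2=X_1+\sigma Z_2,\qquad X_3=\begin{cases}cV+\sigma Z_3&\text{on }T,\\ Z_3&\text{otherwise,}\end{cases}$$
$$X_4=X_3+\sigma W,\qquad W=\begin{cases}Z_4&\text{on }T\cap T',\\ cX_1+\sigma Z_4&\text{otherwise.}\end{cases}$$
Let $Q$ be obtained by exchanging the labels $1\leftrightarrow3$ and $2\leftrightarrow4$.

**Theorem 5.1.** *These models satisfy $\mathrm{TV}(P,Q)\ge1-5\sqrt\sigma$, while $\mathrm{TV}(P^{j,y},Q^{j,y})\le3\sqrt\sigma$ for every node $j$ and every $y\in\mathbb R$.*

**Remark 5:** There is also an exact version with two bivariate nodes. Take $X_2=(X_1,V)$ with $V=Z_2$, and $X_4=(X_3,W)$. Put $\sigma=0$ in the equations for $X_3$ and $W$. Let $T$ say that the first coordinate of $X_2$ equals $X_1$, and let $T'$ say that its second coordinate equals $X_3$. The same proof shows that all single-node interventional laws of $P$ and $Q$ are identical, while their observational laws are mutually singular. By Theorem 3.2, this is impossible with fewer than four nodes.

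In Theorem 5.1 the noise variances depend on the parents. The next result shows that this dependence cannot be removed.

**Theorem 5.2.** *Let $P$ and $Q$ both have the form $X_i=f_i(X_{\mathrm{pa}(i)})+\tau_iZ_i$, with measurable $f_i$, constants $\tau_i>0$ and independent standard normal $Z_i$. Their graphs, functions and variances may differ. Then*
$$h^2(P,Q)\le C\sqrt d\,\varepsilon_1 .$$
*Hence, if $n$ observational samples suffice to test $P$ against $Q$, so do $Cdn^2$ single-node interventional samples.*

## 6 Conclusions

For testing between two fully observed models on finite alphabets, we determined the largest worth of an observational sample up to absolute constants. It is bounded for up to three nodes and proportional to the alphabet size from four nodes on. The largest gain in the posterior exponent, over all dimensions and candidate sets, has the same order $K$.

These are worst-case results, and three finer questions remain open. For four nodes, the largest posterior gain lies between orders $K/\log K$ and $K$. We do not know whether the logarithm in Theorem 3.4 is needed. Nor do we know whether the quadratic loss in Theorem 5.2 can occur.

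# Supplementary Material

Throughout, $\bar P^I$ and $\bar Q^I$ denote the laws of the whole vector $X$ when the nodes in $I$ are set to independent draws from their marginals **under $P$**. For $\Delta=\mathrm{KL}$ or $h^2$, the quantity $\Delta(\bar P^I,\bar Q^I)$ is the average of $\Delta(P^e,Q^e)$ over the values drawn.

## A Some Lemmata

**Proof of Lemma 3.3.** Let $\phi(e,x)$ be the empirical frequencies of experiments and outcomes. Fix a graph $S$. Let $\phi_i(z,u)$ be the frequency of samples in which node $i$ is not set, $X_{\mathrm{pa}(i)}=z$ and $X_i=u$. The maximized log-likelihood, divided by $N$, is
$$\Lambda_S(\phi)=\max_{Q\text{ on }S}\sum_{e,x}\phi(e,x)\log Q^e(x)=\sum_{i,z,u}\phi_i(z,u)\log\frac{\phi_i(z,u)}{\sum_{u'}\phi_i(z,u')},$$
which is continuous in $\phi$.

The marginal likelihood is a product of Dirichlet-multinomial terms. By Stirling's formula its logarithm is $N\Lambda_S(\phi)+O(\log N)$, uniformly in the counts. Almost surely $\phi\to\phi^*$, where $\phi^*(e,x)=\xi_eP^e(x)$.

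The difference $\Lambda_{S^*}(\phi^*)-\Lambda_S(\phi^*)\ge0$ is the inner minimum in (2). Since $\mathcal S$ is finite, the lemma follows. This expression also shows that $D(\xi)$ is jointly continuous in $\xi$ and the tables of $P$. By compactness, $D_{\rm int}$ and $D_{\rm mix}$ are continuous in the tables. ∎

For the next lemma, split the nodes into two ordered blocks $B$ and $B'$, and call the first node of each block its *leader*. Let $\mu,\nu$ be any laws on $\mathbb Z_3^d$. Using conditional laws as mechanisms, regard $\mu$ as a model on the complete DAG with order $B,B'$. Likewise, regard $\nu$ as a model on the complete DAG with order $B',B$. Conditional laws on null events are chosen arbitrarily.

**Lemma A.1.** *Suppose that $\mu_B=\nu_B$ and $\mu_{B'}=\nu_{B'}$. For every $k$ there are models $P,Q$ on these two DAGs, in which $X_i=(a_i,b_i)$ consists of a symbol $a_i\in\mathbb Z_3$ and a tag $b_i\in\{1,\dots,k\}$, with the following properties.*

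*(a) In both models, each leader draws a uniform tag and every other node copies the tag of its leader.*

*(b) If $e$ is observational or sets one leader, the symbols are independent of the tags and have laws $\mu^e$ and $\nu^e$.*

*(c) Let $e$ set a non-leader $i$, and let $E$ be the event, of probability $1/k$, that the imposed tag equals the tag of its leader. Given tags in $E$, the other symbols have laws $\mu^e$ and $\nu^e$. Given tags outside $E$, they have the same law in both models. This law is the corresponding marginal of $\nu$ if $i\in B$, and of $\mu$ if $i\in B'$.*

*Proof.* Generate the tags as in (a). Call a non-leader *flagged* if its tag differs from that of its leader. Every later node can check this from its parents. Put $\lambda^i=\nu$ for $i\in B$ and $\lambda^i=\mu$ for $i\in B'$.

If no earlier node is flagged, a node draws its symbol from its mechanism in $\mu$ (for $P$) or in $\nu$ (for $Q$). Otherwise, let $i$ be the first flagged node. In both models, the node then draws its symbol from its conditional law under $\lambda^i$, given all earlier symbols except $a_i$.

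No node is flagged in case (b), or on $E$ in case (c), which gives the laws $\mu^e$ and $\nu^e$. Outside $E$, exactly node $i$ is flagged. Suppose that $i\in B$. In $Q$, the symbols before $i$ follow $\nu$. In $P$ they lie in $B$, so they also follow $\nu$, because $\mu_B=\nu_B$. By the chain rule, in both models the symbols other than $a_i$ follow the marginal of $\nu$. The case $i\in B'$ is symmetric. ∎

**Lemma A.2.** *The laws (3), with $B=(1,2)$ and $B'=(3,4)$, have the following properties.*

*(a) The marginals $\mu_{134}$, $\nu_{123}$, $\mu_{12}$ and $\nu_{34}$ are uniform. In particular, Lemma A.1 applies.*

*(b) $\mu(a_2\mid a_1,a_3,a_4)=\nu(a_2\mid a_1,a_3,a_4)$.*

*(c) $\mu^e=\nu^e$ whenever $e$ sets node 1 alone or node 3 alone.*

*Proof.* The relabeling $1\leftrightarrow3$, $2\leftrightarrow4$ exchanges the two models.

Summing $\mu$ over $a_2$ gives $1/27$ if $a_4\ne g$ and $2/54$ if $a_4=g$, so $\mu_{134}$ is uniform. Summing over $a_4$ gives $2/27$ if $a_2=g$ and $1/54$ otherwise. Summing these over $a_3$ gives $1/9$, so $\mu_{12}$ is uniform. Symmetry completes (a).

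On the common support, $\mu/\nu$ depends only on whether $a_4=g$. It is therefore a function of $(a_1,a_3,a_4)$, which gives (b).

When node 1 is set, $(a_3,a_4)$ is uniform in both models by (a), and $a_2$ has the common conditional law in (b). Node 3 is symmetric. ∎

## B Proof of Theorem 3.1

First suppose that all tables are strictly positive. Fix a configuration $x$. Let $u=P(x)$ and $v=Q(x)$, and let $u_j=P^{j,x_j}(x_{-j})$ and $v_j=Q^{j,x_j}(x_{-j})$. Since $u_j=u/p_j(x_j\mid x_{\mathrm{pa}(j)})$, and likewise for $v_j$,
$$u_j\ge u,\qquad v_j\ge v,\qquad\prod_ju_j=u^{d-1},\qquad\prod_jv_j=v^{d-1}.$$
The product identities are elementary instances of the polynomial constraints among interventional laws studied by Kang and Tian (2007). With $\ell=\log(u/v)$ and $\ell_j=\log(u_j/v_j)$, they give $\sum_j\ell_j=(d-1)\ell$.

Both divergences have the form $\sum_x\psi(u,v)$, where $\psi$ is, respectively,
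$$u\log\frac uv-u+v=\ell^2\int_0^1(1-t)\,u^{1-t}v^t\,dt,$$
$$\tfrac12(\sqrt u-\sqrt v)^2=\frac{\ell^2}8\Big(\int_0^1u^{(1-t)/2}v^{t/2}\,dt\Big)^2 .$$
In both cases $\psi(u,v)=\ell^2M(u,v)$, with $M$ increasing in each argument. By the Cauchy–Schwarz inequality,
$$\sum_j\psi(u_j,v_j)\ge M(u,v)\sum_j\ell_j^2\ge\frac{(d-1)^2}d\,\psi(u,v).$$
Summing over $x$ proves (1).

For general tables, mix every row of both models with the uniform law, with weight $t\downarrow0$. Hellinger distances converge. For $\mathrm{KL}$, the left side of (1) is lower semicontinuous. If the right side is finite, it converges, because an outcome with $P^{j,y}$-probability zero contributes $O(t\log(1/t))$ to the perturbed divergence. ∎

## C Proof of Theorem 3.2

We prove the bounds with $\varepsilon_r$ replaced by
$$\varepsilon=\max_{1\le|I|\le r}h(\bar P^I,\bar Q^I)\le\varepsilon_r .$$
Recall that $h$ is a metric and does not increase under marginalization. It is unchanged when further coordinates are generated by a common kernel. Also, an intervention does not change the joint law of the nodes that precede its target.

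Number the nodes in the order of $P$, so that $\bar P^1=P$. Let $j$ be the first node of $Q$. Comparing the laws of $X_j$ under $\bar P^1$ and $\bar Q^1$ if $j\ne1$, or under $\bar P^2$ and $\bar Q^2$ if $j=1$, gives $h(P_j,Q_j)\le\varepsilon$. Since $h(Q,\bar Q^j)=h(Q_j,P_j)$, we obtain
$$h(P_j,Q_j)\le\varepsilon,\qquad h(Q,\bar P^j)\le2\varepsilon.\tag{4}$$
If $j=1$, this gives $h(P,Q)\le2\varepsilon$, which proves (iii) and this case of (i) and (ii). Assume from now on that $j\ne1$.

*Part (ii).* We have $\bar P^{\{1,j\}}=\bar P^j$ and $h(\bar Q^1,\bar Q^{\{1,j\}})=h(Q_j,P_j)$. Hence
$$h(P,Q)\le h(\bar P^1,\bar Q^1)+h(\bar Q^1,\bar Q^{\{1,j\}})+h(\bar Q^{\{1,j\}},\bar P^{\{1,j\}})+h(\bar P^j,Q)\le5\varepsilon.$$

*Part (i).* Suppose that 2 precedes 1 in the order of $Q$. Then $(X_1,X_2)$ has law $P_1\otimes Q_2$ under $\bar Q^1$. So $h(P_{12},P_1\otimes Q_2)\le\varepsilon$ and $h(P_2,Q_2)\le\varepsilon$, which give
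$$h(P,\bar P^2)=h(P_{12},P_1\otimes P_2)\le2\varepsilon.\tag{5}$$
If $j=2$, then (4) and (5) yield $h(P,Q)\le4\varepsilon$.

If $j=3$, let $i\in\{1,2\}$ be the second node of $Q$. Then $h(P,\bar P^i)\le2\varepsilon$, trivially if $i=1$ and by (5) if $i=2$. Node 3 is last in $P$, so $(X_i,X_3)$ has law $P_i\otimes P_3$ under $\bar P^3$. By (4),
$$h(Q,\bar Q^i)=h(Q_{i3},P_i\otimes Q_3)\le h(Q_{i3},P_i\otimes P_3)+h(P_3,Q_3)\le3\varepsilon.$$
Therefore $h(P,Q)\le h(P,\bar P^i)+h(\bar P^i,\bar Q^i)+h(\bar Q^i,Q)\le6\varepsilon$. ∎

## D Proof of Theorem 3.4

Let the design $\xi$ put weight $\eta$ on observation and $1-\eta$ on a purely interventional design $\xi'$.

*First bound.* Let $\upsilon$ be uniform on the single-node experiments, and let $\kappa=Kd^2/(d-1)^2\ge1$. By (1), for every $Q$,
$$\sum_e\xi_e\mathrm{KL}(P^e,Q^e)\le\sum_e\big(\eta\kappa\,\upsilon_e+(1-\eta)\xi'_e\big)\mathrm{KL}(P^e,Q^e).$$
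The weights on the right are purely interventional, do not depend on $Q$, and sum to at most $\kappa$. Minimizing over $Q$ gives $D(\xi)\le\kappa D_{\rm int}$.

*Second bound.* Let $d\le3$ and $\delta=D_{\rm int}$, and number the nodes in the order of $P$. Consider the design that uses $\xi'$ with probability $1/2$, and otherwise sets a uniformly chosen node to a draw from its $P$-marginal. Let $Q$ attain (2) for this design. Then
$$\sum_e\xi'_e\mathrm{KL}(P^e,Q^e)\le2\delta,\qquad\mathrm{KL}(\bar P^j,\bar Q^j)\le6\delta\quad\text{for all }j.$$
By Appendix C, $h^2:=h^2(P,Q)\le108\delta$. If $\delta=0$, it follows that $D(\xi)=0$.

Otherwise let $w=\min(\delta,1/2)$. Replace the mechanism $q_1$ by $(1-w)q_1+wP_1$. This gives a model $R$ on the same graph, with $R^e\ge(1-w)Q^e$ for every $e$ and with $R\ge w\bar Q^1$. Since $-\log(1-w)\le2w$,
$$\sum_e\xi'_e\mathrm{KL}(P^e,R^e)\le2\delta+2w.$$

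Let $A=\{x:Q(x)<P(x)/4\}$. On $A$ we have $P\le4(\sqrt P-\sqrt Q)^2$, so $P(A)\le8h^2$. From $\log z\le2(\sqrt z-1)$,
$$u\log(u/v)-u+v\le(\sqrt u-\sqrt v)^2\big(1+2\sqrt{u/v}\big).$$
Outside $A$ the last factor is at most 5. Thus $\sum_{A^c}P\log(P/Q)\le10h^2+Q(A)-P(A)\le10h^2$.

The terms $u\log(u/v)-u+v$ are nonnegative, so also $\sum_AP\log(P/\bar Q^1)\le\mathrm{KL}(P,\bar Q^1)+P(A)$. Using $R\ge(1-w)Q$ outside $A$ and $R\ge w\bar Q^1$ on $A$,
$$\mathrm{KL}(P,R)\le2w+10h^2+6\delta+8h^2\big(1+\log(1/w)\big).$$
Substituting $R$ in (2) gives $D(\xi)\le C\delta\log(2+1/\delta)$. ∎

## E Proof of Theorem 4.1

Start from (3), and insert $d-4$ independent uniform symbols into $B$, between nodes 1 and 2. No mechanism of $\mu$ or $\nu$ depends on them. The block marginals therefore still agree, and Lemma A.2(c) still holds. Let $P,Q$ be given by Lemma A.1.

The two models agree when a leader is set. When another node is set, they agree outside an event of probability $1/k$. This proves the bound on total variation. Observationally,
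$$h^2(P,Q)=1-\frac{36}{\sqrt{27\cdot54}}=1-\frac{2\sqrt2}3>\frac1{18}.$$
The event $a_2=g$ has probability $2/3$ under $P$ and $1/3$ under $Q$, which gives the one-sample test.

Finally, couple two runs of an adaptive test, one under each model. As long as their histories agree, they choose the same experiment, and the outcomes can be made to differ with probability at most $1/k$. After $m$ samples, the total variation distance between the histories is at most $m/k$. Error probabilities of at most $1/3$ require $m/k\ge1/3$. ∎

## F Proof of Theorem 4.2

In both parts, $\mathcal W$ contains a complete DAG. Such a graph represents every observational law, so the purely observational exponent is zero.

### F.1 Four nodes

Take $P,Q$ from Appendix E with $d=4$, and let $S^*$ be the complete DAG with order $1,2,3,4$.

*Upper bound on $D_{\rm int}$.* Modify $Q$ so that its last node, node 2, replaces its symbol by a uniform one with probability $1/k$. Call the result $\tilde Q$. Then $\tilde Q^e\ge(1-1/k)Q^e$.

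For a single-node experiment $e$, it follows that $P^e/\tilde Q^e\le k/(k-1)$, except possibly on the event $E$ of Lemma A.1(c). On $E$, the symbols $a_3,a_4,a_1,a_2$ have conditional probabilities at least $\frac13,\frac13,\frac16,\frac1{3k}$ under $\tilde Q$. One of $a_2,a_4$ is set, so $P^e/\tilde Q^e\le54k$ on $E$. Therefore
$$\mathrm{KL}(P^e,\tilde Q^e)\le\log\frac k{k-1}+\frac{\log(54k)}k\le\frac{6+\log k}k$$
for every single-node $e$. The graph of $\tilde Q$ lies in $\mathcal W$, so this bounds $D_{\rm int}$.

*Lower bound on $D_{\rm mix}$.* Give weight $1/2$ to observation and weight $1/8$ to each node, with uniform values. All single-node marginals of $P$ are uniform, so these experiments produce the laws $\bar P^j$.

Let $R$ be a model on a graph $S\ne S^*$. Let $t$ be the largest of $\mathrm{TV}(P,R)$ and the four distances $\mathrm{TV}(\bar P^j,\bar R^j)$. The sum in (2) is at least $t^2/4$, so it suffices to show that $t\ge1/12$. If $S$ has a topological order other than $1,2,3,4$, one of the following cases applies.

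- **Case 1: 2 precedes 1, or 4 precedes 3.** In the first case, the event $b_1=b_2$ has probability $1/k$ under $\bar R^1$ and probability 1 under $\bar P^1$. In the second, use $b_3=b_4$ and node 3. Thus $t\ge4/5$.

- **Case 2: node 2 is last.** The event $a_4=g$ has the same probability under $R$ and $\bar R^2$. It has probability $1/3$ under $P$. By Lemma A.1(c), it has probability at least $\frac23(1-\frac1k)\ge\frac8{15}$ under $\bar P^2$. Thus $t\ge1/10$.

- **Case 3: the order is $1,3,2,4$ or $3,1,2,4$.** The pair $(X_1,X_3)$ is uniform under both $P$ and $\bar P^3$. Its laws under $R$ and $\bar R^3$ are therefore within $2t$ of each other. In both, node 2 is generated from this pair by the same kernel, so the probabilities of $a_2=g$ are also within $2t$. Under $P$ and $\bar P^3$ these probabilities are $2/3$ and $1/3$. Thus $4t\ge1/3$.

It remains to treat graphs whose only order is $1,2,3,4$. Such a graph contains $1\to2\to3\to4$ and lacks one of the edges $1\to3$, $1\to4$, $2\to4$. By the chain rule, $\mathrm{KL}(P,R)$ is at least the corresponding conditional mutual information. From (3),
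$$I(X_1;X_3\mid X_2)=I(X_1;X_4\mid X_2,X_3)=\tfrac13\log2,$$
$$I(X_2;X_4\mid X_1,X_3)=\log3-\tfrac23\log2.$$
The sum in (2) is then at least $\frac16\log2>1/576$.

### F.2 Logarithmically many nodes

Let $L=\lceil18\log(30k)\rceil$. In (3), replace $a_2$ by a vector $v$ of $L$ conditionally independent noisy copies. Each copy is correct with probability $2/3$ and takes each wrong value with probability $1/6$. Replace $a_4$ by a vector $v'$ in the same way.

Keep the names $\mu,\nu$ for the resulting laws, and use the blocks $B=(a_1,v)$ and $B'=(a_3,v')$. The block marginals still agree, and $1/2\le\mu/\nu\le2$. Let $P,Q$ be given by Lemma A.1, and let $\mathcal S$ consist of their two graphs.

Let $\hat a$ be a most frequent entry of $v'$. By Hoeffding's inequality, conditionally on $(a_1,\dots,a_4)$,
$$\Pr(\hat a\ne a_4)\le e^{-L/18}\le\frac1{30k}.$$

*Setting a non-leader.* The mechanism of a noisy copy gives every symbol probability at least $1/6$. Hence $\mu^e\le6\mu\le12\nu\le12\nu^e$ pointwise. By Lemma A.1(c), $\mathrm{KL}(P^e,Q^e)\le(\log12)/k\le3/k$.

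*Setting a leader.* Let $e$ set $a_1=y$. By Lemma A.2(a), the pair $z=(a_3,v')$ has the same law under $\mu^e$ and $\nu^e$. The vector $v$ then has conditional laws $\mu(v\mid y,z)$ and $\nu(v\mid y,z)$, whose ratio lies in $[1/4,4]$.

By Lemma A.2(b), these two laws are mixtures of the same kernels over the hidden symbol $a_4$. Comparing each with the kernel at $a_4=\hat a$, their total variation distance is at most
$$\mu(a_4\ne\hat a\mid y,z)+\nu(a_4\ne\hat a\mid y,z)\le5\,\mu(a_4\ne\hat a\mid y,z).$$
Averaging over $z$ gives $\mathrm{TV}(\mu^e,\nu^e)\le1/(6k)$. By symmetry, the same bounds on the ratio and the distance hold when $a_3$ is set. In both cases,
$$\mathrm{KL}(\mu^e,\nu^e)\le\sum\frac{(\mu^e-\nu^e)^2}{\nu^e}\le3\sum|\mu^e-\nu^e|\le\frac1k .$$
By Lemma A.1(b) and the previous step, $D_{\rm int}\le3/k$.

*The mixed design.* Give weight $1/2$ to observation and $1/2$ to one experiment $e$ that sets a non-leader of $B$. In the graph of $Q$, this target follows node 1 and all of $B'$. Every model on that graph therefore gives the event $\hat a=g$ the same probability in both experiments.

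Under $P$ this probability is at most $\frac13+\frac1{30k}$. Under $P^e$ it is at least $(1-\frac1k)(\frac23-\frac1{30k})$. For $k\ge5$ the difference exceeds $1/6$, so one of the two total variation distances is at least $1/12$. Hence $D_{\rm mix}\ge\frac12\cdot2\cdot12^{-2}=1/144$. ∎

## G Proof of Theorem 5.1

For standard normal $Z$, any $y\in\mathbb R$ and any $s\ge\sqrt3/2$,
$$\Pr(|\sigma Z|>\sqrt\sigma)\le\sigma\le\sqrt\sigma,\qquad\Pr(|y-sZ|\le\sqrt\sigma)\le\frac{2\sqrt\sigma}{s\sqrt{2\pi}}\le\sqrt\sigma .$$
Call a pair *linked* if it is standard bivariate normal with correlation $c$. Under $P$, the displayed bounds give the following typical outcomes. The last column is the law obtained by running the equations with those outcomes imposed. In each row, the third variable is standard normal and independent of the pair.

| Experiment | Typical outcome | Exception probability | Law of the free variables |
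|---|---|---|---|
| $X_1=y$ | $T$ and $T'$ hold | $\le2\sqrt\sigma$ | $(V,X_3)$ linked; $W$ |
| $X_3=y$ | $T'$ fails | $\le\sqrt\sigma$ | $(W,X_1)$ linked; $V$ |
| $X_4=y$ | $T$ holds | $\le\sqrt\sigma$ | $(V,X_3)$ linked; $X_1$ |
| $X_2=y$ | $T$ fails | $\le\sqrt\sigma$ | $(W,X_1)$ linked; $X_3$ |

In each row, $y$ and the three listed variables determine the sample. Coupling through the same noise shows that $P^{j,y}$ is within the exception probability of the listed law.

The relabeling that defines $Q$ exchanges $V=(X_2-X_1)/\sigma$ with $W=(X_4-X_3)/\sigma$. It exchanges the first two listed laws, and also the last two. So $P^{j,y}$ and $Q^{j,y}$ are close to the same law, and their distance is at most $3\sqrt\sigma$.

The observational law of $P$ is obtained from the first row with $y\sim N(0,1)$. Hence $P(T')\ge1-2\sqrt\sigma$. By relabeling, $Q$ is within $2\sqrt\sigma$ of a law in which $V$ is standard normal and independent of $X_3$. Hence $Q(T')\le3\sqrt\sigma$, and $\mathrm{TV}(P,Q)\ge1-5\sqrt\sigma$.

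In the version of Remark 5, all the exceptional events have probability zero. ∎

## H Proof of Theorem 5.2

Write $\varepsilon=\varepsilon_1$, and let primes denote the parameters of $Q$. Since $h^2\le1$, we may assume that $\sqrt d\,\varepsilon$ is smaller than a suitable absolute constant. Let node 1 be first in $P$. After an affine change of that coordinate, $P_1=N(0,1)$.

*Step 1: the noise variances nearly agree.* Let $s_j$ be the geometric mean of $\{\tau_i:i\ne j\}$, and let $u_j=\log(s_j/s'_j)$. Under an intervention on $j$, the map from the free variables to the residuals $x_i-f_i$ preserves Lebesgue measure. The symmetric decreasing rearrangement of the density of $P^{j,y}$ is therefore the density of $N(0,s_j^2I_{d-1})$, and similarly for $Q$.

We use the rearrangement inequality $\int FG\le\int F^*G^*$, valid for nonnegative measurable functions whose positive superlevel sets have finite measure (Lieb and Loss, 2001, Theorem 3.4). Applied to the square roots of the two densities, it gives
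$$1-\varepsilon^2\le(\cosh u_j)^{-(d-1)/2}.$$
Hence $|u_j|\le C\varepsilon/\sqrt d$ for all $j$. Since $\log(\tau_1/\tau_1')=\sum_ju_j-(d-1)u_1$ and $\tau_1=1$, we obtain $|\log\tau_1'|\le C\sqrt d\,\varepsilon$.

*Step 2: node 1 is nearly a root of $Q$.* We first check that $h(P_1,Q_1)\le\varepsilon$. If the first node of $Q$ is $j\ne1$, set it to a draw from $Q_j$. This reproduces $Q$ and leaves $P_1$ unchanged. If $j=1$, set any other node.

Under $Q$ we have $X_1=F+\tau_1'Z_1$, where $F=f_1'(X_{\mathrm{pa}'(1)})$ is independent of $Z_1$. Comparing the expectations of $\cos(tX_1)$ under $P$ and $Q$,
$$\big|e^{-t^2\tau_1'^2/2}\,\mathbb E\cos(tF)-e^{-t^2/2}\big|\le2\sqrt2\,\varepsilon .$$
By Step 1, $\mathbb E[1-\cos(tF)]\le C\sqrt d\,\varepsilon$ for $0\le t\le1$. Integrating over $t$, and using $1-\frac{\sin z}z\ge\frac17\min(1,z^2)$, gives
$$\mathbb E\min(1,F^2)\le C\sqrt d\,\varepsilon.$$

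*Step 3: conclusion.* The laws $Q$ and $\bar Q^1$ differ only in the mechanism of node 1. Therefore
$$h^2(Q,\bar Q^1)=\mathbb E\,h^2\big(N(F,\tau_1'^2),N(0,1)\big)\le C\big(\mathbb E\min(1,F^2)+\log^2\tau_1'\big)\le C\sqrt d\,\varepsilon .$$
Since $h(P,\bar Q^1)=h(\bar P^1,\bar Q^1)\le\varepsilon$, the triangle inequality proves the bound. The statement about sample sizes follows from Section 3.1. ∎
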